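\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper,bottom=4.3cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{On the approximation of parametric solution maps\\by point samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kressner, Ni and Uschmajew (\textit{J. Complexity}, 86:101887, 2025) proved that the span of $k$ suitable samples approximates a function $f \in L^2(\Omega;\cH)$ as well as the best $k$-dimensional subspace, up to a factor $\sqrt{k+1}$. We ask whether this loss occurs for the functions that motivate the result: solution maps of symmetric coercive problems that depend affinely on parameters. The answer is decided by the number of parameters. For one parameter ranging over an interval, every $k$-dimensional subspace can be replaced by a span of $k$ samples, or a limit of such spans, without increasing the energy norm error at any parameter value. Hence samples realize the Kolmogorov width and all average widths with prefactor~$1$. In the fixed norm of a reference parameter the same holds with the prefactor $(1+\min\{k,\frac14\ln\kappa\})^{1/2}$, where $\kappa$ is the contrast of the problem, and this pointwise bound is optimal up to a factor~$2$. For two parameters, $\sqrt{k+1}$ cannot be improved for any $k\ge2$, even for a diffusion equation on an interval whose coefficient is arbitrarily close to~$1$.
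\end{abstract}

\section{Introduction}

Consider a real Hilbert space $\cH$, a set $\Omega$ carrying a finite measure $\mu$, and a function $f\in L^p(\Omega;\cH)$, where $1\le p\le\infty$. The benchmark for approximating the values of $f$ from a subspace of dimension $k\ge1$ is the (average) Kolmogorov width
\[
 d_k^{(p)}(f)=\inf_{\dim\cU=k}\big\|\dist(f(\cdot),\cU)\big\|_{L^p(\Omega)}.
\]
Reduced basis methods~\cite{Hesthaven2016} work with special subspaces, spanned by samples $f(y_1),\dots,f(y_k)$. Let $\Pi_\by$ be the orthogonal projection onto this span, with $\by=(y_1,\dots,y_k)$. Using volume sampling, Kressner, Ni and Uschmajew~\cite{Kressner2025} showed that some $\by\in\Omega^k$ satisfies
\begin{equation}\label{eq:KNU}
 \|f-\Pi_\by f\|_{L^2(\Omega;\cH)}\le\sqrt{k+1}\cdot d_k^{(2)}(f).
\end{equation}
The constant is sharp already for matrices~\cite{Deshpande2006}. In the supremum norm the corresponding prefactor is $k+1$~\cite{Binev2011}.

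For general $f$, smaller prefactors require more samples. With $m\ge k$ samples one obtains $\sqrt{(m+1)/(m+1-k)}$ for matrices in the Frobenius norm~\cite{Guruswami2012}, and Neumayer and Ullrich~\cite{Neumayer2026} recently found the sharp value $(m+1)/(m+1-k)$ in the supremum norm. These factors stay bounded only if $m-k$ is at least proportional to $k$. When the widths decay exponentially, as they do for several parametric elliptic problems~\cite{Bachmayr2017,Maday2002}, such oversampling gives away more than it gains.

The examples that show sharpness in~\cite{Deshpande2006,Neumayer2026} are finite sets of vectors designed for the purpose. In a reduced basis method, by contrast, $f(y)$ solves a linear equation whose operator depends affinely on $y$. Can such a solution map force the factor $\sqrt{k+1}$?

\paragraph*{Main results}
We show that it can with two parameters, while with one parameter there is no loss at all in the energy norm.

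Let $A_0,A_1$ be bounded self-adjoint operators on $\cH$ such that $A(y)=A_0+yA_1$ is coercive for all $y\in[0,1]$. Given $b\in\cH$, let
\begin{equation}\label{eq:problem}
 f(y)=A(y)^{-1}b,\qquad y\in[0,1].
\end{equation}
We write $\|v\|_y=\langle A(y)v,v\rangle^{1/2}$ for the energy norm and $\dist_y$ for the distance in this norm. Thus $\dist_y(f(y),\cU)$ is the error of the Galerkin method on $\cU$. The \emph{contrast} of the problem is
\[
 \kappa=\sup_{v\ne0}\frac{\|v\|_1^2}{\|v\|_0^2}\Big/\inf_{v\ne0}\frac{\|v\|_1^2}{\|v\|_0^2}.
\]
For $\by\in[0,1]^k$ with distinct entries, we put $\cW_\by=\Span\{f(y_1),\dots,f(y_k)\}$. A point that is repeated $n$ times contributes the derivatives of orders $0,\dots,n-1$, which makes $\cW_\by$ continuous in $\by$; see below.

\begin{theorem}\label{thm:one}
Let $f$ be given by~\eqref{eq:problem} and let $\cU\subseteq\cH$ be any $k$-dimensional subspace.
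\begin{itemize}
\item[\upshape (i)] There exists $\by\in[0,1]^k$ such that
\[
 \dist_y(f(y),\cW_\by)\le\dist_y(f(y),\cU)\qquad\text{for all $y\in[0,1]$.}
\]
\item[\upshape (ii)] If $A_0$ and $A_1$ commute, there exists $\by\in[0,1]^k$ such that
\[
 \dist(f(y),\cW_\by)\le\gamma\cdot\dist(f(y),\cU)\qquad\text{for all $y\in[0,1]$,}
\]
where
\[
 \gamma=\gamma(k,\kappa)=\sqrt{1+\min\{k,\tfrac14\ln\kappa\}}.
\]
\item[\upshape (iii)] For $\kappa>1$, let $\gamma^*(k,\kappa)$ be the smallest constant for which {\upshape(ii)} holds for all commuting problems of contrast at most $\kappa$ and all $\cU$. Then $\gamma^*(k,\kappa)\ge\frac12\gamma(k,\kappa)$, and $\gamma^*(k,\kappa)\to\sqrt{k+1}$ as $\kappa\to\infty$.
\end{itemize}
\end{theorem}

The assumption in (ii) only concerns the choice of norm. It holds whenever $\cH$ is normed by the energy norm of one reference parameter $y_*$, because then $A(y_*)=I$. An example is $-\operatorname{div}((1+y\psi)\nabla u)=b$ in $H_0^1$ with the usual norm $\|\nabla u\|_{L^2}$. It also holds for shifted symmetric matrices in the Euclidean norm. Note that $\gamma<2$ for all $k$ as long as $\kappa\le10^5$.

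Theorem~\ref{thm:one} involves no measure. For every finite Borel measure $\mu$ on $\Omega=[0,1]$ and every $1\le p\le\infty$, part (ii) gives
\begin{equation}\label{eq:Lp}
 d_k^{(p)}(f)\le\inf_{\by\in[0,1]^k}\|f-\Pi_\by f\|_{L^p(\Omega;\cH)}\le\gamma(k,\kappa)\cdot d_k^{(p)}(f).
\end{equation}
If all distances are taken in the energy norm, part (i) shows that the infimum over samples \emph{equals} the width. The sample points may lie anywhere in the interval. When $\mu$ has full support, the tuples that come within a given tolerance of the infimum form a set of positive product measure, as in~\cite{Kressner2025}. Part (i) also extends to right-hand sides with arbitrarily many further parameters that enter linearly; see Theorem~\ref{thm:loads}.

A second parameter in the operator brings back the worst case. For $y=(s,t)\in[0,1]^2$, let $f(y)$ be the solution $u$ of
\begin{equation}\label{eq:ode}
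 -(au')'=0\ \text{ on $(0,1)$},\qquad u(0)=0,\quad (au')(1)=1,\qquad a=1+s\psi_1+t\psi_2,
\end{equation}
in the space $\cH=\{u\in H^1(0,1)\colon u(0)=0\}$ with norm $\|u'\|_{L^2}$.

\begin{theorem}\label{thm:two}
For every $k\ge2$ and $0<\varepsilon<1$ there are measurable functions $\psi_1,\psi_2\colon(0,1)\to[0,\varepsilon]$ and a probability measure on $\Omega=[0,1]^2$ with a smooth positive density such that the solution map of~\eqref{eq:ode} satisfies
\[
 \inf_{\by\in\Omega^k}\|f-\Pi_\by f\|_{L^2(\Omega;\cH)}>\big(\sqrt{k+1}-\varepsilon\big)\cdot d_k^{(2)}(f).
\]
\end{theorem}

In this example all operators commute, and all energy norms are within a factor $\sqrt{1+2\varepsilon}$ of the norm of $\cH$. Hence neither (i) nor (ii) extends to two parameters.

We leave one point open. Part (iii) concerns the pointwise estimate, and we do not determine the exact growth in $\kappa$ of the best constant in~\eqref{eq:Lp} for a fixed $p$. For $p=2$, Proposition~\ref{prop:L2} shows that a bound independent of $k$ must grow at least like $\sqrt{\ln\ln\kappa}$.

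\paragraph*{Related work}
Problem~\eqref{eq:problem} is the setting of the a priori analysis of reduced bases by Maday, Patera and Turinici~\cite{Maday2002}. Their result is a convergence rate, not a comparison with the best subspace for the problem at hand.

The work closest to Theorem~\ref{thm:one}(i) is that of Benner and Breiten~\cite{Benner2014}. They connect energy norm minimizers among low-rank approximate solutions of symmetric Lyapunov and Sylvester equations with rational Krylov subspaces. For $p=2$ and a discrete measure, this contains in essence the equality of widths stated above, and norm equivalence then gives~\eqref{eq:Lp} with a power of $\kappa$ in place of $\gamma$. The simultaneous diagonalization behind this fact, which we use as well, is familiar from stochastic Galerkin methods~\cite{Babuska2004}. Samples are also known to be optimal for two other error criteria: the operator norm for totally positive kernels, by Melkman and Micchelli~\cite{Melkman1978}, and the maximal relative entrywise error for the Cauchy kernel, by Moussa~\cite{Moussa2019}. To our knowledge, the pointwise comparison with an arbitrary subspace, its consequence for the Kolmogorov width, the logarithmic prefactor, and the lower bounds are new.

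\paragraph*{Coalescing sample points}
Let $\cP_n$ denote the real polynomials of degree at most $n$. Put
\[
 T=A_0^{-1}A_1,\qquad g=A_0^{-1}b,\qquad q_y(\lambda)=1+y\lambda,\qquad Q_\by=q_{y_1}\cdots q_{y_k}.
\]
Then $f(y)=q_y(T)^{-1}g$ and $f^{(n)}(y)=(-1)^nn!\,T^nq_y(T)^{-n-1}g$. By partial fractions,
\begin{equation}\label{eq:W}
 \cW_\by=Q_\by(T)^{-1}\{P(T)g\colon P\in\cP_{k-1}\}\qquad\text{for all $\by\in[0,1]^k$.}
\end{equation}
This is the image of a fixed finite-dimensional space under an invertible operator that depends continuously on $\by$. Therefore $\dist(f(y),\cW_\by)$ and $\dist_y(f(y),\cW_\by)$ are uniformly continuous functions of $(y,\by)\in[0,1]^{k+1}$. Since tuples of distinct points are dense, this justifies the passage from Theorem~\ref{thm:one} to~\eqref{eq:Lp}.

\section{Determinant maximization}

To improve on a subspace $\cU$, it suffices to map it into $\cH$ in a way that preserves the values of the load functionals and increases neither $\|\cdot\|_0$ nor $\|\cdot\|_1$. Such simultaneous contractions are a standard tool in the interpolation theory of Hilbert couples~\cite{Ameur2003}. We relax the two inequalities slightly and take the analytic center~\cite{Vandenberghe1998} of the resulting convex set. Its range turns out to be spanned by samples.

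\begin{theorem}\label{thm:loads}
Let $\cB\subseteq\cH$ be a closed subspace, let $\cU\subseteq\cH$ be a $k$-dimensional subspace, and let $\varepsilon>0$. Then there are $y_1,\dots,y_k\in(0,1)$ and $b_1,\dots,b_k\in\cB$ such that $\cW=\Span\{A(y_j)^{-1}b_j\colon j=1,\dots,k\}$ satisfies
\[
 \dist_y(u,\cW)^2\le\dist_y(u,\cU)^2+\varepsilon\|u\|_y^2
\]
for all $y\in[0,1]$ and all $u\in A(y)^{-1}\cB$.
\end{theorem}

\begin{proof}
Let $U\colon\R^k\to\cH$ be linear with range $\cU$. For a linear map $X\colon\R^k\to\cH$, define the symmetric $k\times k$ matrices
\[
 S_i(X)=(1+\varepsilon)\,U^*A(i)U-X^*A(i)X,\qquad i=0,1.
\]
Let $\mathcal C$ be the set of all $X$ for which $X-U$ maps into $\cB^\perp$ and both $S_i(X)$ are positive semidefinite. We maximize $\det S_0(X)\det S_1(X)$ over $\mathcal C$.

The set $\mathcal C$ is bounded because $A(0)$ is coercive. Hence there is a maximizing sequence $X_n$ whose columns converge weakly to those of some $X$, and for which $S_i(X_n)$ converges to some $\bar S_i\succeq0$. Weak lower semicontinuity of the norms gives $S_i(X)\succeq\bar S_i$. So $X$ belongs to $\mathcal C$ and is a maximizer. The maximum is positive, as $U\in\mathcal C$ and $S_i(U)=\varepsilon U^*A(i)U$. Consequently, both matrices $S_i=S_i(X)$ are positive definite.

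For every linear $H\colon\R^k\to\cB^\perp$ we therefore have $X+\tau H\in\mathcal C$ when $|\tau|$ is small. Differentiating the logarithm of the objective at $\tau=0$ gives
\[
 \tr\big(H^*(A(0)XS_0^{-1}+A(1)XS_1^{-1})\big)=0.
\]
Since $H$ is arbitrary,
\begin{equation}\label{eq:stationary}
 \big(A(0)XS_0^{-1}+A(1)XS_1^{-1}\big)c\in\cB\qquad\text{for all $c\in\R^k$.}
\end{equation}
Choose a basis $z_1,\dots,z_k$ of $\R^k$ with $S_0z_j=\tau_jS_1z_j$ and $\tau_j>0$. Taking $c=S_0z_j$ in~\eqref{eq:stationary} shows $(A(0)+\tau_jA(1))Xz_j\in\cB$. This means that
\[
 b_j:=A(y_j)Xz_j\in\cB,\qquad y_j:=\frac{\tau_j}{1+\tau_j}\in(0,1).
\]
With these choices, $\cW$ is the range of $X$.

Now let $A(y)u=b\in\cB$, and let $Uc$ be the projection of $u$ onto $\cU$ in the inner product of $\|\cdot\|_y$. From $X\in\mathcal C$ and $A(y)=(1-y)A(0)+yA(1)$ we get $\langle b,Xc\rangle=\langle b,Uc\rangle$ and $\|Xc\|_y^2\le(1+\varepsilon)\|Uc\|_y^2$. Hence
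\[
 \|u-Xc\|_y^2=\|u\|_y^2-2\langle b,Xc\rangle+\|Xc\|_y^2\le\|u-Uc\|_y^2+\varepsilon\|Uc\|_y^2,
\]
and $\|Uc\|_y\le\|u\|_y$ completes the proof.
\end{proof}

For parameters in a polygon, the same argument leads to~\eqref{eq:stationary} with one matrix $S_i$ for each vertex. The next step then fails, because three or more matrices cannot in general be diagonalized simultaneously.

\section{Interlacing points}

In a fixed norm, we first compare $\cW_\by$ and $\cU$ at $k+1$ points only. This is in the spirit of de la Vall\'ee Poussin's theorem; a reduction to $k+1$ points and barycentric forms also underlies~\cite{Moussa2019}. The following identity will serve for both the upper and the lower bounds.

\begin{lemma}\label{lem:fractions}
Let $\ell_0,\dots,\ell_k$ be polynomials of degree one with distinct zeros, and let $R=\ell_0\cdots\ell_k$. For $P,Q\in\cP_k$ with $Q\ne0$, write
\[
 \frac PR=\sum_{i=0}^k\frac{c_i}{\ell_i},\qquad\frac QR=\sum_{i=0}^k\frac{\alpha_i}{\ell_i},\qquad\text{and put}\qquad\pi_i=\frac{\alpha_iR}{\ell_iQ}.
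\]
Then $\pi_0+\dots+\pi_k=1$ and
\[
 \frac{c_i}{\ell_i}-\pi_i\,\frac PR\in\frac1Q\,\cP_{k-1},\qquad i=0,\dots,k.
\]
\end{lemma}

\begin{proof}
The first claim is the expansion of $Q/R$. The function in the second claim equals $(c_iQ-\alpha_iP)/(\ell_iQ)$. At the zero of $\ell_i$, the polynomials $P$ and $Q$ agree with $c_iR/\ell_i$ and $\alpha_iR/\ell_i$, respectively. So $\ell_i$ divides $c_iQ-\alpha_iP\in\cP_k$.
\end{proof}

\begin{lemma}\label{lem:interlacing}
Assume that $A_0$ and $A_1$ commute, let $\dim\cU=k$, and let
\[
 0<x_0<y_1<x_1<\dots<y_k<x_k<1.
\]
Then $\dist(f(x_i),\cW_\by)\le\gamma\cdot\dist(f(x_i),\cU)$ for at least one $i\in\{0,\dots,k\}$.
\end{lemma}

\begin{proof}
The operator $T=A_0^{-1/2}A_1A_0^{-1/2}$ is self-adjoint. Let $\Lambda=[\lambda_-,\lambda_+]$ be the convex hull of its spectrum, so that $\lambda_->-1$ and $\kappa=(1+\lambda_+)/(1+\lambda_-)$. All $q_y$ with $y\in[0,1]$ are positive on $\Lambda$.

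Choose $c\in\R^{k+1}\setminus\{0\}$ such that $w=\sum_ic_if(x_i)$ is orthogonal to $\cU$. Then
\begin{equation}\label{eq:lowerU}
 \|w\|=\dist(w,\cU)\le\sum_{i=0}^k|c_i|\dist(f(x_i),\cU).
\end{equation}
We apply Lemma~\ref{lem:fractions} with these coefficients $c_i$, with $\ell_i=q_{x_i}$, and with $Q=Q_\by$. Here
\[
 \alpha_i=\frac{\prod_{j=1}^k(1-y_j/x_i)}{\prod_{l\ne i}(1-x_l/x_i)}>0,
\]
because the numerator and the denominator both have $k-i$ negative factors. So the functions $\pi_i$ form a positive partition of unity on $\Lambda$. The vectors $w_i=\pi_i(T)w$ sum to $w$, and $c_if(x_i)-w_i\in\cW_\by$ by~\eqref{eq:W}. Hence
\begin{equation}\label{eq:upperW}
 \sum_{i=0}^k|c_i|\dist(f(x_i),\cW_\by)\le\sum_{i=0}^k\|w_i\|.
\end{equation}
In view of~\eqref{eq:lowerU},~\eqref{eq:upperW} and $c\ne0$, it remains to show that $\sum_i\|w_i\|\le\gamma\|w\|$.

By the spectral theorem, $\langle w_i,w_l\rangle=\langle(\pi_i\pi_l)(T)w,w\rangle\ge0$. Thus $\sum_i\|w_i\|^2\le\|w\|^2$, and the Cauchy--Schwarz inequality gives $\sum_i\|w_i\|\le\sqrt{k+1}\,\|w\|$.

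For the bound in terms of $\kappa$, put
\[
 L=\tfrac12\ln\kappa,\qquad s_i=\tfrac12\ln\frac{1+x_i\lambda_+}{1+x_i\lambda_-}\in[0,L].
\]
The quotient $\pi_i/\pi_l$ is a positive multiple of $q_{x_l}/q_{x_i}$ and therefore monotone on $\Lambda$. Its minimum $m$ and its maximum $M$ on $\Lambda$ satisfy $M/m=e^{2|s_i-s_l|}$. From $\pi_i\pi_l\ge m\pi_l^2$ and $\pi_i\pi_l\ge\pi_i^2/M$ we obtain $\langle w_i,w_l\rangle\ge m\|w_l\|^2$ and $\langle w_i,w_l\rangle\ge\|w_i\|^2/M$. The geometric mean of these two bounds is
\begin{equation}\label{eq:angles}
 \langle w_i,w_l\rangle\ge e^{-|s_i-s_l|}\|w_i\|\|w_l\|.
\end{equation}
On finite signed measures on $[0,L]$, consider the bilinear form
\[
 [\zeta,\eta]=\iint e^{-|s-s'|}\,\mathrm d\zeta(s)\,\mathrm d\eta(s').
\]
It is positive semidefinite because $e^{-|s|}$ has a positive Fourier transform. Let $\zeta=\sum_i\|w_i\|\delta_{s_i}$, so that $[\zeta,\zeta]\le\|w\|^2$ by~\eqref{eq:angles}. Let $\eta=\frac12(\delta_0+\delta_L+\mathrm ds)$, which is the known equilibrium measure of this kernel on $[0,L]$; see, e.g.,~\cite{Willerton2014}. Direct integration shows $\int e^{-|s-s'|}\,\mathrm d\eta(s')=1$ for all $s\in[0,L]$. Therefore $[\zeta,\eta]=\sum_i\|w_i\|$ and $[\eta,\eta]=1+L/2$, and we conclude that
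\[
 \Big(\sum_{i=0}^k\|w_i\|\Big)^2\le[\eta,\eta]\,[\zeta,\zeta]\le\big(1+\tfrac14\ln\kappa\big)\|w\|^2.\qedhere
\]
\end{proof}

\section{Extremal examples}\label{sec:examples}

We next construct problems for which the estimate~\eqref{eq:upperW} is asymptotically an equality. Fix $\kappa>1$ and use $x=1+(\kappa-1)y\in[1,\kappa]$ as the parameter. For a finitely supported measure $\nu$ on $(0,\infty)$, let $\cH=L^2(\nu)$, let $b=1$, and let $A(y)$ be multiplication by $\lambda+x$. This is a commuting problem of contrast at most $\kappa$, with solutions $f_x(\lambda)=1/(\lambda+x)$. If $t_1,\dots,t_k\in[1,\kappa]$ are the rescaled entries of $\by$, then
\[
 \cW_\by=\frac1Q\,\cP_{k-1},\qquad Q(\lambda)=\prod_{j=1}^k(\lambda+t_j).
\]

Choose distinct points $x_0,\dots,x_k\in[1,\kappa]$, distinct points $\theta_1,\dots,\theta_k\in(0,1)$, and a finitely supported probability measure $\sigma$ on $[1,\infty)$. With $R(\lambda)=\prod_i(\lambda+x_i)$, put
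\[
 w(\lambda)=\frac{\prod_{j}(\lambda-\theta_j)}{R(\lambda)}=\sum_{i=0}^k\frac{c_i}{\lambda+x_i},\qquad\nu=\frac{\sigma}{w^2}+N\sum_{j=1}^k\delta_{\theta_j},
\]
where $N>0$. All $c_i$ are nonzero, and $\|w\|=1$ for every $N$. Given $\by$, define $\alpha_i$ and $\pi_i$ by Lemma~\ref{lem:fractions} with $\ell_i=\lambda+x_i$. The $\alpha_i$ do not all vanish, but they may now have either sign. For $\lambda>0$,
\begin{equation}\label{eq:absolute}
 |\pi_i(\lambda)|\ge\frac{|\alpha_i|/(\lambda+x_i)}{\sum_l|\alpha_l|/(\lambda+x_l)}.
\end{equation}

\begin{lemma}\label{lem:example}
For the problem just defined, the following holds:
\begin{itemize}
\item[\upshape (i)] If $\beta_0,\dots,\beta_k\ge0$ sum to $1$, there is a $k$-dimensional subspace $\cU$ with $|c_i|\dist(f_{x_i},\cU)\le\beta_i$ for all $i$.
\item[\upshape (ii)] As $N\to\infty$, we have $|c_i|\dist(f_{x_i},\cW_\by)\to\|\pi_i\|_{L^2(\sigma)}$ uniformly in $\by\in[0,1]^k$.
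\end{itemize}
\end{lemma}

\begin{proof}
Ad~(i). The $k+1$ vectors $c_if_{x_i}-\beta_iw$ sum to zero, so they lie in a $k$-dimensional subspace.

Ad~(ii). By Lemma~\ref{lem:fractions}, $c_if_{x_i}-\pi_iw\in\cW_\by$. Since $\pi_iw$ vanishes at all $\theta_j$,
\[
 c_i^2\dist(f_{x_i},\cW_\by)^2=\min_{v\in\cW_\by}\Big(\|\pi_i-v/w\|_{L^2(\sigma)}^2+N\sum_{j=1}^kv(\theta_j)^2\Big).
\]
Taking $v=0$ bounds this by $\|\pi_i\|_{L^2(\sigma)}^2$, which is bounded uniformly in $\by$. So the minimizer satisfies $v(\theta_j)=O(N^{-1/2})$. The polynomial $Qv\in\cP_{k-1}$ is determined by its values at the $\theta_j$, and on the support of $\nu$ the values of $Q$ lie between positive constants independent of $\by$. Hence $\|v/w\|_{L^2(\sigma)}=O(N^{-1/2})$ uniformly in $\by$, which gives the claim.
\end{proof}

These examples already show that the dependence on the contrast in~\eqref{eq:Lp} cannot be dropped for $p=2$.

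\begin{proposition}\label{prop:L2}
For every $k$ there are a commuting problem~\eqref{eq:problem} of contrast at most $4^k$ and a finite measure on $\Omega=[0,1]$ such that
\[
 \inf_{\by\in[0,1]^k}\|f-\Pi_\by f\|_{L^2(\Omega;\cH)}^2>\frac{\ln(k+1)}{50}\cdot d_k^{(2)}(f)^2.
\]
\end{proposition}

\begin{proof}
Take $\kappa=4^k$ and $x_i=4^i$. Let $\sigma$ be uniform on $\{x_0,\dots,x_k\}$, and let $\mu$ give mass $c_i^2$ to the parameter $x_i$. Lemma~\ref{lem:example}(i) with equal weights gives $d_k^{(2)}(f)^2\le1/(k+1)$. The range of $\Pi_\by$ lies in $\cW_\by$. By Lemma~\ref{lem:example}(ii), the claim therefore follows for large $N$ once we show that, for every $\by$,
\begin{equation}\label{eq:harmonic}
 \sum_{j=0}^k\sum_{i=0}^k\pi_i(x_j)^2\ge\frac{\ln(2k+3)}{50}.
\end{equation}
Let $r_i=2^{-i}|\alpha_i|$ and let $r_l$ be the largest of these numbers. Fix $j$ and put $n=|j-l|$. By~\eqref{eq:absolute},
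\[
 |\pi_i(x_j)|\ge\frac{m_i}{m_0+\dots+m_k},\qquad m_i=\frac{r_i}{2^{i-j}+2^{j-i}}.
\]
We have $m_l\ge2^{-n-1}r_l$ and $\sum_{|i-j|>n}m_i\le2^{1-n}r_l\le4m_l$. So the indices $i$ with $|i-j|\le n$, of which there are at most $2n+1$, carry at least one fifth of $\sum_im_i$. By the Cauchy--Schwarz inequality, $\sum_i\pi_i(x_j)^2\ge1/(25(2n+1))$. Summing over $j$ gives~\eqref{eq:harmonic}, since
\[
 \sum_{j=0}^k\frac1{2|j-l|+1}\ge\sum_{n=0}^k\frac1{2n+1}\ge\tfrac12\ln(2k+3).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

Ad~(i). Apply Theorem~\ref{thm:loads} with $\cB=\Span\{b\}$ and $\varepsilon=1/n$. This yields tuples $\by_n\in(0,1)^k$ with
\[
 \dist_y(f(y),\cW_{\by_n})^2\le\dist_y(f(y),\cU)^2+\tfrac1n\|f(y)\|_y^2\qquad\text{for all $y\in[0,1]$.}
\]
By continuity, any accumulation point of the sequence $\by_n$ has the required property.

\medskip
Ad~(ii). We use a fixed point argument to balance the violations of the desired inequality between consecutive sample points. Let $\Delta$ be the simplex of all $h=(h_0,\dots,h_k)$ with $h_i\ge0$ and $\sum_ih_i=1$. Each $h\in\Delta$ defines points $0=y_0\le y_1\le\dots\le y_{k+1}=1$ through $y_{i+1}-y_i=h_i$. With $\by=(y_1,\dots,y_k)$, let
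\[
 \phi_i(h)=\max_{y_i\le y\le y_{i+1}}(y-y_i)(y_{i+1}-y)\big(\dist(f(y),\cW_\by)-\gamma\cdot\dist(f(y),\cU)\big)
\]
for $i=0,\dots,k$. These functions are continuous and nonnegative on $\Delta$, and $\phi_i(h)>0$ implies $h_i>0$. They are never all positive at the same $h$. Indeed, the maximizers $x_i\in(y_i,y_{i+1})$ would then contradict Lemma~\ref{lem:interlacing}.

Put $\chi_i=\max_l\phi_l-\phi_i\ge0$ and $\chi=\chi_0+\dots+\chi_k$. By Brouwer's theorem, the map
\[
 \Delta\to\Delta,\qquad h\mapsto\Big(\frac{h_i+\chi_i(h)}{1+\chi(h)}\Big)_{i=0}^k,
\]
has a fixed point $h$. There we have $\chi_i=\chi h_i$ for all $i$. Suppose that $\phi_i=\max_l\phi_l>0$ for some $i$. Then $h_i>0$ and $\chi_i=0$, so $\chi=0$. This makes all $\phi_l$ equal and positive, which we have excluded. Hence all $\phi_l$ vanish at $h$. The inequality in (ii) therefore holds for $y\notin\{y_0,\dots,y_{k+1}\}$, and by continuity for all $y\in[0,1]$.

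\medskip
Ad~(iii). We use the examples of Section~\ref{sec:examples}. Given $\hat\alpha_0,\dots,\hat\alpha_k>0$, define
\[
 \hat\pi_i(\lambda)=\frac{\hat\alpha_i/(\lambda+x_i)}{\sum_l\hat\alpha_l/(\lambda+x_l)},\qquad\Gamma=\sum_{i=0}^k\|\hat\pi_i\|_{L^2(\sigma)},\qquad\beta_i=\frac{\|\hat\pi_i\|_{L^2(\sigma)}}{\Gamma},
\]
and take $\cU$ from Lemma~\ref{lem:example}(i). For any $\by$, choose $i$ to maximize $|\alpha_i|/\hat\alpha_i$. Then~\eqref{eq:absolute} gives $|\pi_i|\ge\hat\pi_i$ on $(0,\infty)$, so $\|\pi_i\|_{L^2(\sigma)}\ge\Gamma\beta_i$. Letting $N\to\infty$ in Lemma~\ref{lem:example}(ii), we find that $\gamma^*(k,\kappa)\ge\Gamma$. Since $\Gamma$ is continuous in the $\hat\alpha_i$, this bound remains valid if some, but not all, of them vanish.

Let $\tau>0$ and let $n$ be an integer with $0\le n\le k$ and $e^{n\tau}\le\kappa$. For $i\le n$ take $x_i=e^{i\tau}$ and $\hat\alpha_i=\sqrt{x_i}$. For $i>n$ take $\hat\alpha_i=0$ and any further distinct points $x_i\in[1,\kappa]$. Let $\sigma$ be uniform on $\{x_0,\dots,x_n\}$. For $i\le n$ we then have
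\[
 \frac1{\hat\pi_i(x_i)}=\sum_{l=0}^n\frac{2\sqrt{x_ix_l}}{x_i+x_l}\le1+\frac4{e^{\tau/2}-1},\qquad\|\hat\pi_i\|_{L^2(\sigma)}\ge\frac{\hat\pi_i(x_i)}{\sqrt{n+1}}.
\]
It follows that
\[
 \Gamma\ge\sqrt{n+1}\,\Big(1+\frac4{e^{\tau/2}-1}\Big)^{-1}.
\]
The choice $n=k$ and $\tau=(\ln\kappa)/k$, together with (ii), proves the statement on the limit. For the other statement take $\tau=4$ and $n=\min\{k,\lfloor\frac14\ln\kappa\rfloor\}$, so that $\gamma^2<n+2$. If $n=0$, then $\Gamma=1$ and $\gamma<\sqrt2$. If $n\ge1$, then
\[
 \frac\gamma\Gamma\le\sqrt{\frac32}\,\Big(1+\frac4{e^2-1}\Big)=1.99\ldots<2.
\]
This completes the proof of Theorem~\ref{thm:one}.\qed

\section{Proof of Theorem~\ref{thm:two}}

As in the matrix example of~\cite{Deshpande2006}, we produce $k+1$ samples that are almost linearly dependent. The additional difficulty is that no other point of the square may offer a better choice. We arrange this by making the solution surface meet a $k$-dimensional subspace in exactly $k+1$ points, with no tangency.

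Let $k\ge2$ and $s_j=j/k$ for $j=1,\dots,k$. For $y=(s,t)\in\Omega$, define
\[
 R(\lambda)=\prod_{j=1}^k(1+s_j\lambda),\qquad a_y(\lambda)=1+s\lambda+t(R(\lambda)-1).
\]
Fix $0<\eta\le\varepsilon$ with $R(\eta)-1\le\varepsilon$. In $\cH_0=L^2((0,\eta),\mathrm d\lambda/\eta)$, consider the smooth function $F(y)=1/a_y$ and the $k$-dimensional subspace $\cV=R^{-1}\cP_{k-1}$. At the points $x_0=(0,1)$ and $x_j=(s_j,0)$ we have $F(x_0)=1/R$ and $F(x_j)=1/(1+s_j\lambda)$. The partial fraction expansion of $1/R$ gives a relation
\begin{equation}\label{eq:circuit}
 \sum_{i=0}^kc_iF(x_i)=0,\qquad c_0=-1,\qquad c_1+\dots+c_k=1,
\end{equation}
where the last identity follows by setting $\lambda=0$. All $c_i$ are nonzero, so any $k$ of the vectors $F(x_i)$ form a basis of $\cV$.

\begin{lemma}\label{lem:isolated}
The following holds:
\begin{itemize}
\item[\upshape (i)] If $y\in\Omega$ and $F(y)\in\cV$, then $y\in\{x_0,\dots,x_k\}$.
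\item[\upshape (ii)] If $v\in\R^2$ and $DF(x_i)v\in\cV$ for some $i$, then $v=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad~(i). The assumption says that $a_y$ is a nonconstant divisor of $R$. Moreover, $a_y(0)=R(0)=1$. If $t=0$, then $a_y=1+s\lambda$ and hence $s=s_j$ for some $j$. If $t\ne0$, then $a_y$ has degree $k$ because $k\ge2$. So $a_y=R$, which means $y=x_0$.

Ad~(ii). We have $DF(x_i)v=-(v_1\lambda+v_2(R-1))/a_{x_i}^2$. Elements of $\cV$ have only simple poles and vanish at infinity. So the numerator must be divisible by $a_{x_i}$, and its degree must be less than $2\deg a_{x_i}$. For $i\ge1$, the degree condition gives $v_2=0$, and then divisibility gives $v_1=0$. For $i=0$, the polynomial $R$ of degree $k\ge2$ divides $v_1\lambda-v_2$, so again $v=0$.
\end{proof}

We now perturb the relation~\eqref{eq:circuit} by adding a thin layer of a different material. Let $\rho>0$ and $\ell=1/(1+\rho^2)$. For $0<\xi<\ell$ put $\psi_1(\xi)=\eta\xi/\ell$ and $\psi_2(\xi)=R(\eta\xi/\ell)-1$. For $\ell\le\xi<1$ put $\psi_1(\xi)=0$ and $\psi_2(\xi)=\eta$. Both functions take values in $[0,\varepsilon]$. The solution of~\eqref{eq:ode} has $u'=1/a$. Hence, up to a linear isometric embedding and the irrelevant factor $\sqrt\ell$, the solution map is
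\[
 f(y)=\big(F(y),\rho\,\varphi(y)\big)\in\cH_0\times\R,\qquad\varphi(s,t)=\frac1{1+\eta t}.
\]
By~\eqref{eq:circuit},
\[
 w:=\sum_{i=0}^kc_if(x_i)=(0,\rho z),\qquad z:=\sum_{i=0}^kc_i\varphi(x_i)=\frac\eta{1+\eta}>0.
\]
For the moment, let $\mu=\sum_ic_i^2\delta_{x_i}$. The vectors $c_if(x_i)-w/(k+1)$ sum to zero and thus lie in a $k$-dimensional subspace. This gives
\begin{equation}\label{eq:twoupper}
 d_k^{(2)}(f)\le\frac{\rho z}{\sqrt{k+1}}.
\end{equation}
We claim that for every $0<\vartheta<1$ and all sufficiently small $\rho$,
\begin{equation}\label{eq:twolower}
 \|f-\Pi_\by f\|_{L^2(\Omega;\cH)}\ge\vartheta\rho z\qquad\text{for all $\by\in\Omega^k$.}
\end{equation}

Suppose not. Then there is a sequence $\rho\to0$ with tuples $\by=\by(\rho)$ that violate~\eqref{eq:twolower}. Along this sequence, the distance from each $(F(x_i),0)$ to $\cW=\Span\{f(y_1),\dots,f(y_k)\}$ tends to zero. Since $\dim\cW\le k=\dim\cV$, it follows that eventually $\dim\cW=k$, and that $\Pi_\by$ converges in norm to the orthogonal projection onto $\cV\times\{0\}$. In particular, the $y_j$ are eventually distinct.

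After passing to a subsequence, each $y_j$ converges. By Lemma~\ref{lem:isolated}(i), its limit is one of the $x_i$. If two points $y_j$ and $y_l$ had the same limit $x_i$, then along a further subsequence
\[
 \frac{f(y_j)-f(y_l)}{|y_j-y_l|}\to\big(DF(x_i)v,0\big)
\]
for some unit vector $v$. The left-hand side lies in $\cW$, so this contradicts Lemma~\ref{lem:isolated}(ii). Therefore exactly one point $x_r$ is not a limit, and we may index the samples so that $y_i\to x_i$ for $i\in\{0,\dots,k\}\setminus\{r\}$.

Write $\Pi_\by f(x_r)=\sum_{i\ne r}\beta_if(y_i)$. The left-hand side tends to $(F(x_r),0)$, and the vectors $f(y_i)$ tend to a basis of $\cV\times\{0\}$. So $\beta_i\to-c_i/c_r$ by~\eqref{eq:circuit}. The last component of $f(x_r)-\Pi_\by f(x_r)$ is therefore
\[
 \rho\Big(\varphi(x_r)-\sum_{i\ne r}\beta_i\varphi(y_i)\Big)=\rho\,\Big(\frac z{c_r}+o(1)\Big).
\]
Since $x_r$ has mass $c_r^2$, the error in $L^2(\Omega;\cH)$ is at least $\rho(z-o(1))$. This contradiction proves~\eqref{eq:twolower}.

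Choose $\vartheta<1$ with $\vartheta\sqrt{k+1}>\sqrt{k+1}-\varepsilon$, and fix $\rho$ such that~\eqref{eq:twolower} holds. Together with~\eqref{eq:twoupper}, this gives the strict inequality of Theorem~\ref{thm:two} for the discrete measure $\mu$. Finally, as $\cU$ ranges over all subspaces, the functions $y\mapsto\dist(f(y),\cU)^2$ are uniformly bounded and have a common Lipschitz constant. Their integrals therefore converge uniformly in $\cU$ along any weakly convergent sequence of measures on $\Omega$. So the strict inequality persists when $\mu$ is replaced by a nearby measure with a smooth positive density. Normalizing this measure completes the proof.\qed

\end{document}
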